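\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Eighteenth order in seven matrix products]
{Eighteenth Order in Seven Matrix Products:\\
A Short Proof for the Outer Generalized Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pan, Soleymani and Zhao showed that a hyperpower iteration with seven matrix
products per loop converges with order 18 to an outer generalized inverse,
provided that this inverse exists, the initial matrix has the same range and null
space, and the initial residual has norm below 1. We give a short proof.
Completing the square twice replaces their three systems of coefficient equations,
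and one closed formula for the error replaces their residual analysis. The proof
covers their iteration with its original constants. We also show that eight
products suffice for an iteration of order 18 that is stable to first order at its
limit and converges if the initial residual has norm at most $3/4$.
\end{abstract}

\maketitle

\section{The Problem, Earlier Proofs, and Our Contribution}

\subsection{Outer inverses}
Generalized inverses take the place of the inverse when a matrix is singular or
rectangular, as in least squares problems. Most of the familiar ones, including
those of Moore--Penrose and Drazin, are outer inverses \cite{BG}.

We write $\cR(\cdot)$, $\cN(\cdot)$, $\|\cdot\|$ and $\rho(\cdot)$ for the range,
null space, spectral norm and spectral radius. An \emph{outer inverse} of
$A\in\mathbb{C}^{m\times n}$ is a matrix $Y\in\mathbb{C}^{n\times m}$ with
$YAY=Y$. At most one outer inverse has a given range $\cT$ and null space $\cS$.
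When it exists, it is denoted by $A^{(2)}_{\cT,\cS}$.

\subsection{The iteration}
The hyperpower iteration of order 18 is
\begin{equation}\label{HP}
X_{k+1}=X_k\,h(R_k),\qquad R_k=I-AX_k,\qquad h(x)=1+x+\dots+x^{17}.
\end{equation}
Its cost is measured in matrix products, with linear combinations not counted.
Pan, Soleymani and Zhao \cite[(2.14)]{PSZ} implement it as
\begin{equation}\label{PM}
\left\{\begin{array}{l}
R_k=I-AX_k,\quad R_k^2=R_kR_k,\quad R_k^4=R_k^2R_k^2,\\[1mm]
M_k=(I+c_1R_k^2+R_k^4)(I+c_2R_k^2+R_k^4),\\[1mm]
T_k=M_k+c_3R_k^2,\quad S_k=M_k+d_1R_k^2+d_2R_k^4,\\[1mm]
X_{k+1}=X_k\bigl((I+R_k)(T_kS_k+\mu R_k^2+\psi R_k^4)\bigr),
\end{array}\right.
\end{equation}
where, with $s=\sqrt{93}$,
\begin{gather*}
c_{1,2}=\tfrac14\bigl(1\pm\sqrt{27-2s}\bigr),\qquad
c_3=-\tfrac3{16}+\tfrac{5s}{496},\qquad d_1=-\tfrac3{16}-\tfrac{5s}{496},\\
d_2=-\tfrac s4,\qquad \mu=\tfrac38,\qquad \psi=\tfrac{321}{1984}.
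\end{gather*}
The four lines of \eqref{PM} contain $3+1+0+3=7$ products. The main theorem of
\cite{PSZ}, Theorem 3.1 there, says that \eqref{PM}, started at $X_0=\alpha G$,
converges with order 18 to $Y=A^{(2)}_{\cR(G),\cN(G)}$ if the initial residual
$F_0=AY-AX_0$ satisfies $\|F_0\|<1$. It also lists conditions on ranks, which we
do not need (see the remarks in Section 3).

\subsection{The known proofs}
The factorization
\begin{equation}\label{split}
h(x)=(1+x)\,\Phi(x^2),\qquad \Phi(y)=1+y+\dots+y^8,
\end{equation}
used in \cite{PSZ}, reduces the count of seven to the evaluation of $\Phi$ in
three products. In \cite{PSZ} this is achieved by solving systems of seven, three
and two equations. Karmakar, Bhadala and Behera \cite{KBB} follow the same route
for an iteration of order 19.

Other three-product schemes have also been found by matching coefficients. Sastre
\cite{Sastre} treats most polynomials of degree eight with nine equations.
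Rubensson, Jarlebring and Lorentzon \cite[Theorem 3.1]{RJL} treat all real ones
with ten. Sao \cite[Theorem 3.1]{Sao} solves eight equations to get a rational
scheme for $\Phi$, which is then checked by multiplying out. We note that
iterations more efficient than \eqref{PM} are now known \cite{PKR,Sao}.

For convergence, \cite{PSZ} splits each $R_k$ as $(I-AY)+(AY-AX_k)$, expands the
18th power, and passes from residuals to errors by a chain of norm estimates. The
mixed terms of the expansion have to vanish for every $k$. This rests on an
invariance property of the iterates, which is left implicit in \cite{PSZ} and is a
separate proposition in \cite{KBB}.

\subsection{Our contribution}
We simplify both halves of the proof.

Lemma \ref{squares} shows that three products suffice, with no system of equations
and no numerical identity to check. Its conclusion on the cost is known from
\cite{RJL}, whose tenth equation plays the role of our shift by $\frac12$. Our
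tools, the polynomial square root and the difference of squares, are classical;
see \cite{AK} for a recent use of the latter in polynomial evaluation. Lemma
\ref{constants} recognizes the constants of \eqref{PM} as an instance of the same
idea, and verifies them by squaring one rational quartic and one binomial.

Theorem \ref{main} then proves the theorem of \cite{PSZ} from the formula
$Y-X_k=YF_0^{18^k}$, for which a single commutation at $k=0$ is enough. The
identity $R_{k+1}=R_k^{18}$, error formulas of this type, and spectral radius
criteria belong to the standard theory of hyperpower methods (see
\cite[Chapter 7]{BG} and \cite{PP}). For this half we claim only the brevity of the
derivation.

\subsection{Outline}
Section 2 deals with the seven products and Section 3 with convergence. The theorem
of \cite{PSZ} needs only Lemma \ref{constants} and Theorem \ref{main}. Section 4 is
a supplement on numerical stability, and Section 5 concludes.

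\section{Seven Products by Completing the Square}

All square matrices formed in one loop are polynomials in $R_k$, so it is enough to
work with scalar polynomials.

\begin{lem}\label{squares}
Every monic real polynomial $p(y)$ of degree $8$ can be written as
\[
p=(u+v)(u-v)+\ell,\qquad \deg u=4,\quad \deg v=2,\quad \deg\ell\le1,
\]
and so can be evaluated in three products. All constants are real, and they are
rational if the coefficients of $p$ are.
\end{lem}

\begin{proof}
A monic polynomial $g$ of degree $2d$ has an approximate square root, that is, a
monic $r$ of degree $d$ with $\deg(g-r^2)<d$. To find it, start from $r=y^d$, and
whenever $g-r^2$ has a leading term $cy^{d+j}$ with $j\ge0$, cancel that term by
adding $\frac c2y^j$ to $r$.

Let $r$ be the approximate square root of $p$, and put $u=r+\frac12$. Then
$u^2-p=r+\frac14+(r^2-p)$ is a monic quartic. If $v$ is its approximate square
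root, then $\ell=p-u^2+v^2$ has degree at most 1.

Two products give $y^2$ and $w=y^2(y^2+ay)$, where $a$ is the coefficient of $y^3$
in $u$. The polynomials $u\pm v$ and $\ell$ are linear combinations of
$1,y,y^2,w$. The third product is $(u+v)(u-v)$.
\end{proof}

By \eqref{split}, a loop of \eqref{HP} therefore takes seven products: two for
$R_k$ and $R_k^2$, three for $\Phi(R_k^2)$, and two to multiply by $I+R_k$ and by
$X_k$. The particular loop \eqref{PM} arises when $r$ is shifted by $1$ instead of
$\frac12$.

\begin{lem}\label{constants}
Iterations \eqref{PM} and \eqref{HP} produce the same iterates.
\end{lem}

\begin{proof}
Write $y$ for $R_k^2$ and put
\[
u=y^4+\tfrac12y^3+\tfrac38y^2+\tfrac5{16}y+1,\qquad
v=\tfrac s8y^2+\tfrac{5s}{496}y .
\]
Since $c_1+c_2=\frac12$ and $2+c_1c_2=\frac{3+s}8$, we have
$M_k=u+\frac s8y^2+\frac3{16}y$. Hence $T_k=u+v$ and $S_k=u-v$. Now
\begin{align*}
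u^2-\Phi&=\tfrac{93}{64}y^4+\tfrac{15}{64}y^3-\tfrac{39}{256}y^2-\tfrac38y,\\
v^2&=\tfrac{93}{64}y^4+\tfrac{15}{64}y^3+\tfrac{75}{7936}y^2 .
\end{align*}
As $\frac{39}{256}+\frac{75}{7936}=\psi$, subtraction gives
$T_kS_k+\mu y+\psi y^2=\Phi$, and \eqref{split} applies.
\end{proof}

\section{Convergence and the Exact Error}

\begin{thm}\label{main}
Let $A\in\mathbb{C}^{m\times n}$ have the outer inverse $Y=A^{(2)}_{\cT,\cS}$, and
let $G\in\mathbb{C}^{n\times m}$ satisfy $\cR(G)\subseteq\cT$ and
$\cN(G)\supseteq\cS$. Start \eqref{PM}, or any other implementation of \eqref{HP},
at $X_0=\alpha G$ for a scalar $\alpha$. Put $F_0=AY-AX_0$ and $E_k=Y-X_k$. Then
\begin{equation}\label{error}
E_k=YF_0^{18^k},\qquad E_{k+1}=E_k(AE_k)^{17}\qquad(k\ge0).
\end{equation}
The iterates converge to $Y$ if and only if $\rho(F_0)<1$, and in particular if
$\|F_0\|<1$. In that case $Y=A^{(2)}_{\cR(G),\cN(G)}$, and the convergence has
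order $18$:
\[
\|E_{k+1}\|\le\|A\|^{17}\,\|E_k\|^{18}.
\]
\end{thm}

\begin{proof}
Since $YAY=Y$, the matrix $YA$ fixes every vector of $\cT$, and the columns of
$I-AY$ lie in $\cS$. Thus $YAG=G=GAY$. It follows that the idempotent $P=AY$
commutes with $R_0=I-\alpha AG$ and that $PR_0=F_0$. Together with $YP=Y$, this
gives
\begin{equation}\label{powers}
PR_0^j=F_0^j,\qquad YR_0^j=YF_0^j\qquad(j\ge1).
\end{equation}

By Lemma \ref{constants}, $R_{k+1}=I-(I-R_k)h(R_k)=R_k^{18}$. Every $X_k$ has $G$
as a left factor, so $X_k=YAX_k$. Therefore
\[
E_k=YR_k=YR_0^{18^k}=YF_0^{18^k},\qquad AE_k=PR_0^{18^k}=F_0^{18^k}.
\]
These two formulas give \eqref{error}, and hence the norm bound. They also show
that $E_k\to0$ exactly when $F_0^{18^k}\to0$, that is, when $\rho(F_0)<1$.

Finally, if $X_k\to Y$, then $\cT=\cR(Y)\subseteq\cR(G)$. So $G$ and $Y$ have the
same range and rank, which forces $\cN(G)=\cS$.
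\end{proof}

We add two remarks on the relation to \cite[Theorem 3.1]{PSZ}.

\begin{enumerate}
\item
That theorem also presupposes the existence of $Y$, because its hypothesis
$\|F_0\|<1$ involves $Y$. Its conditions
$\operatorname{rank}(GA)=\operatorname{rank}G\le\operatorname{rank}A$ then follow
from $G=GAY$. On their own they would not give existence: take $A=I_2$ and
$G\ne0$ with $G^2=0$, and note that no idempotent has range and null space both
equal to the line $\cR(G)=\cN(G)$.
\item
The constant in \cite{PSZ} is $\|Y\|\,\|A\|^{18}$. Ours is no larger, since
$\|Y\|\,\|A\|\ge1$ for $Y\neq0$. For $m=n=1$ our bound is an equality, so in
general neither the constant nor the exponent can be improved.
\end{enumerate}

\section{A Numerically Stable Iteration with Eight Products}

The second algorithm of \cite{PSZ} follows each loop by the step $X\mapsto XAX$.
It is stated there to need eight products, but as written this step takes two,
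which makes nine. A different correction does achieve eight:
\begin{equation}\label{stable}
X_{k+1}=X_kf(R_k),\qquad f(x)=(19-18x)\,h(x)-18 .
\end{equation}
This takes one product more than \eqref{PM}, and it satisfies
\[
f(1)=0,\qquad q(x):=1-(1-x)f(x)=x^{18}(19-18x).
\]
The polynomials $x^j(j+1-jx)$ are known from density matrix purification
\cite{Nik}. As in \cite[Section 4.9]{Higham}, we call an iteration \emph{stable}
at a fixed point if its derivative there has bounded powers. This is a first order
notion, as is the one used in \cite{PSZ}. The four-block argument below follows
\cite{SS,PS,PSZ}.

\begin{thm}\label{stab}
Let $A$, $Y$, $X_0$ and $F_0$ be as in Theorem \ref{main}. If $\|F_0\|\le\frac34$,
then iteration \eqref{stable} converges to $Y$ with order $18$. The derivative $L$
of its iteration map at $Y$ satisfies $L^2=L$, so the iteration is stable at $Y$.
If $Y$ is the Moore--Penrose inverse, then $\|L\Delta\|\le\|\Delta\|$ for all
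$\Delta$.
\end{thm}

\begin{proof}
Here $R_k=q_k(R_0)$, where $q_k$ is the $k$-fold composite of $q$. As before,
$E_k=YR_k$. Since $q_k(0)=0$, \eqref{powers} gives $E_k=YF_k$ and $AE_k=F_k$ with
$F_k=q_k(F_0)$. If $\|F_k\|\le\frac34$, then
$\|F_{k+1}\|\le33\|F_k\|^{18}\le\frac12\|F_k\|$. Hence $E_k\to0$ and
$\|E_{k+1}\|\le33\|Y\|\,\|A\|^{18}\|E_k\|^{18}$.

Put $P=AY$ and $Q=YA$. The derivative of $X\mapsto X(AX)^j$ at $Y$ is
$\Delta\mapsto\sum_{i=0}^jQ^i\Delta P^{j-i}$. It multiplies the four blocks
\[
Q\Delta P,\qquad Q\Delta(I-P),\qquad (I-Q)\Delta P,\qquad (I-Q)\Delta(I-P)
\]
by $j+1$, $1$, $1$ and $0^j$, where $0^0=1$. The iteration map is
$X\mapsto Xg(AX)$ with $g(t)=f(1-t)$. By linearity, $L$ multiplies the blocks by
$(tg)'(1)$, $g(1)$, $g(1)$ and $g(0)$. Since $tg(t)=1-q(1-t)$ and $f(1)=0$, these
numbers are $0,1,1,0$. Thus $L^2=L$.

For the Moore--Penrose inverse the projectors $P$ and $Q$ are orthogonal, so every
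vector $z$ satisfies
\[
\|(L\Delta)z\|^2=\|Q\Delta(I-P)z\|^2+\|(I-Q)\Delta Pz\|^2
\le\|\Delta\|^2\|z\|^2. \qedhere
\]
\end{proof}

The condition $\|F_0\|<1$ would not suffice here. Whenever $f(1)=0$, we have
$q(1)=1$ and $q'(1)=0$, so scalar residuals close to 1 tend to 1. The stabilized
iteration of \cite{PSZ}, for which $f=(1-x)h^2$, has the same limitation.

\section{Closing Comments}

The theorem of Pan, Soleymani and Zhao rests on two facts. Up to low order terms,
a monic polynomial of degree eight is the square of a quartic minus the square of a
quadratic. The error of the iteration is the outer inverse times a power of the
initial residual. The radical $\sqrt{93}$ in \eqref{PM} appears only because the
choice $u(0)=1$ gives $u^2-\Phi$ the leading coefficient $\frac{93}{64}$. The
choice made in Lemma \ref{squares} yields the same iterates with rational
constants.

\end{document}
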